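# Sharp Rates for Gossip Ranking: Sorting by Annihilation on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the nodes of a network can learn the ranks of their own observations from random pairwise exchanges, when each node stores a constant number of values. On arbitrary graphs, the best guarantee so far is an expected absolute error of order $1/\sqrt t$ after $t$ iterations. We analyze a compare-and-swap algorithm, GoSort, and prove that a median of three copies has error $\mathcal O(H/t)$ on every connected graph after one mixing time, where $H$ is a hitting time. All ranks are exact after $\mathcal O(H\log n)$ iterations. On vertex-transitive graphs, we prove a matching lower bound for algorithms that swap and compare observations, and we determine the sorting error at all times from the Laplacian spectrum, up to universal constants. The analysis identifies ranking errors with the particles of the reaction $A+B\to\emptyset$. Its main step extends the Bramson–Lebowitz density bound for this reaction from lattices to all finite graphs.

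## 1 Introduction

Gossip algorithms let a network process its data without a coordinator, through exchanges between neighbors [4]. Their basic primitive is the average, which a single faulty sensor can ruin. Ranks offer a classical remedy. A node that knows the rank of its observation can tell whether it is extreme, and trimmed means and rank tests then reduce to weighted averages.

Van Elst, Colin and Clémençon [1] developed this approach on arbitrary graphs. Their algorithm GoRank has bias $\mathcal O(1/t)$, but their bound on its absolute error is $\mathcal O(n^{3/2}/\sqrt{ct})$, where $c$ measures connectivity. This bound falls below one only after order $n^3/c$ iterations. In their experiments, a compare-and-swap heuristic called *Baseline++* eventually converges faster. They left open its analysis on general graphs, as well as the existence of any lower bound for gossip ranking.

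We show that compare-and-swap ranking can be analyzed sharply once each swap is made with probability $1/2$. Its errors then decompose exactly into systems of positive and negative particles that diffuse and annihilate in pairs. We obtain four results.

- **Rates on every graph.** The resulting algorithm, GoSort, yields an error $\mathcal O(H/t)$, where $H\le 2n/c$, and reaches the exact ranks in time $\mathcal O(H\log n)$ (Theorem 1). The time guaranteed for an error below one drops by a factor of order at least $n^2$.
- **The exact order of the error.** On vertex-transitive graphs, one spectral formula bounds the sorting error from above and below at all times (Theorem 2).
- **A lower bound.** It holds on every graph for a class containing GoRank, *Baseline++* and GoSort, and matches the rate $H/t$ on vertex-transitive graphs (Theorem 3).
- **A density bound for $A+B\to\emptyset$.** It holds on every finite connected graph, from every initial state, with universal constants (Theorem 4).

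Section 2 sets up the problem and discusses earlier work. Section 3 presents GoSort and its guarantees, Section 4 treats annihilation, and Section 5 lists open questions. All proofs are in the Supplementary Material.

## 2 Background and Preliminaries

### 2.1 Problem Formulation and Framework

**Notation.** Let $\mathcal G=([n],E)$ be a connected graph with $n\ge2$ and Laplacian $\mathbf L$. As in [1], set $c=\lambda_2/|E|$, where $\lambda_2$ is the spectral gap of $\mathbf L$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell_2$ and $\ell_1$ norms, $\mathbf e_x$ for the basis vectors and $\mathbb I$ for indicators. The letter $C$ denotes universal constants whose value may change.

**Setup.** Node $k$ holds an observation $X_k$ and must estimate its rank $r_k=1+\sum_l\mathbb I_{\{X_k>X_l\}}$. There are no ties. As for *Baseline++*, the nodes have distinct identifiers in $[n]$. Iterations occur at the points of a Poisson process of rate one, so that $t$ is the expected number of iterations up to time $t$. Each iteration draws one of the $2|E|$ oriented edges uniformly.

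**Graph Parameters.** Let $\Delta=-\mathbf L/(2|E|)$ and $P_t=e^{t\Delta}$, with entries $p_t(x,y)$. This random walk crosses each edge $xy$ at rate $w_{xy}=1/(2|E|)$, and we set $w_{xy}=0$ for non-edges. The eigenvalues of $-\Delta$ are $0=\mu_1<\mu_2\le\dots\le\mu_n$, with $\mu_2=c/2$. Define

$$
\bar p(t)=\max_x p_t(x,x)-\frac1n,\qquad g(t)=\max_x\int_0^tp_s(x,x)\,ds,\qquad H=n\max_x\int_0^\infty\Big(p_s(x,x)-\frac1n\Big)ds .
$$

Let $g_-(t)$ be defined like $g(t)$, with a minimum over $x$. The number $H$ is the largest mean hitting time of a node from a uniform start [15]. The spectral theorem gives

$$
2/c\le\sum_{i\ge2}1/\mu_i\le H\le 2n/c,
$$

and the middle inequality is an equality on vertex-transitive graphs.

### 2.2 Related Works – State of the Art

**Distributed Ranking.** Chiuso et al. [3] rank by exchanging inconsistent rank estimates, and prove termination without a rate. GoRank and *Baseline++* come from [1], and the rate of GoRank is extended to asynchronous updates in [2]. On the complete graph with synchronized rounds, Haeupler et al. [5] approximate all ranks by computing many quantiles. Olesker-Taylor [7] shows that uniformly random comparators sort in $\Theta(n^2\log n)$ steps, which corresponds to our sorting dynamics on the complete graph. Faster sorting is possible on well-connected networks when nodes choose their links and keep routing information [6].

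| Method | Graphs | Error on a rank | Exact ranks |
|---|---|---|---|
| Chiuso et al. [3] | any | no rate | in finite time |
| Haeupler et al. [5] | complete | $\tilde{\mathcal O}(n^2/t)$ | $\tilde{\mathcal O}(n^2)$ |
| GoRank [1, 2] | any | $\mathcal O(n^{3/2}/\sqrt{ct})$ | in the limit |
| **GoSort (this paper)** | any | $\mathcal O(H/t)$, at most $\mathcal O(n/(ct))$ | $\mathcal O(H\log n)$ |

**Two-Type Annihilation.** Bramson and Lebowitz [10] proved that, from a balanced random start on $\mathbb Z^d$, the density of $A+B\to\emptyset$ is of order $t^{-\min(d,4)/4}$. Belitsky [11] treated the lattice version with exclusion, which is the version that arises here. Cabezas et al. [16] give a lower bound of order $1/t$ on a class of infinite transitive graphs.

On finite graphs, most work concerns extinction times, for instance on expanders [14]. On arbitrary graphs, Rybicki et al. [13], building on [12], show that the minority type disappears in time $\mathcal O(\log n/(c\gamma))$ when the initial bias is $\gamma$. We know of no earlier sharp density bound on general graphs.

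## 3 A Gossip Algorithm for Exact Ranking – GoSort

### 3.1 Algorithm – Convergence Analysis

Each node keeps a traveling observation $Y_k$, a traveling label $\Lambda_k\in[n]$ and an estimate $R_k$.

> **Algorithm 1: GoSort.**
>
> 1. **Init:** each node $k$ sets $Y_k\leftarrow X_k$, and sets $\Lambda_k$ and $R_k$ to its identifier.
> 2. **At each iteration,** with oriented edge $(i,j)$:
>    - $(Y_i,Y_j)\leftarrow(\min(Y_i,Y_j),\max(Y_i,Y_j))$;
>    - $(\Lambda_i,\Lambda_j)\leftarrow(\min(\Lambda_i,\Lambda_j),\max(\Lambda_i,\Lambda_j))$;
>    - for $k\in\{i,j\}$: if $Y_k\ge X_k$, set $R_k\leftarrow\min(R_k,\Lambda_k)$; if $Y_k\le X_k$, set $R_k\leftarrow\max(R_k,\Lambda_k)$.
> 3. **Output:** the estimates $R_k$.

The orientation is random, so the two observations are swapped with probability $1/2$, and the labels end up in the same order as the observations. The rules for the labels and for $R_k$ are those of *Baseline++* [1]. What changes is that the swap is lazy and precedes the update of $R_k$. The algorithm needs no clock and no knowledge of the graph.

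To remove logarithmic factors from the mean error, we also consider three copies of GoSort. Each iteration serves one copy, chosen uniformly, and node $k$ reports the median $\hat R_k$ of its three estimates.

**Theorem 1 (Convergence on Every Graph).** *For every connected graph, every dataset and every assignment of identifiers, the following hold.*

*(a) For all $k\in[n]$ and $t\ge C\log(n)/c$,*

$$
\mathbb E|\hat R_k(t)-r_k|\le C\,\frac Ht\,e^{-t/(CH)} .
$$

*(b) For $\delta\in(0,1)$, with probability at least $1-\delta$, we have $R_k(t)=r_k$ for all $k$ and all $t\ge CH\log(n/\delta)$. The same is true of $\hat R_k$.*

On the cycle, exact ranking thus takes time $\mathcal O(n^3\log n)$, which is the standard bound $\mathcal O(\log(n)/c)$ for computing one average to accuracy $1/n$. On the two-dimensional torus it takes time $\mathcal O(n^2\log^2n)$, one logarithm more than that bound.

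To describe the whole trajectory, let $Q_k(t)$ be the true rank of $Y_k(t)$. Define the normalized *sorting error* and its spectral counterpart by

$$
\ell(t)=\frac1{n^2}\sum_k\mathbb E|\Lambda_k(t)-Q_k(t)|,\qquad
\Phi(t)=\Big(\frac1n\sum_{i\ge2}e^{-\mu_it}\Big)^{1/2}+\frac{e^{-t/H}}n\sum_{i\ge2}\frac1{1+\mu_it}.
$$

**Theorem 2 (Exact Order of the Error).** *Let $\mathcal G$ be vertex-transitive, and let the ranks and the identifiers be independent uniform permutations. For all $t>0$,*

$$
\Phi(Ct)/C\le\ell(t)\le C\,\Phi(t/C).
$$

*Moreover, for all $k\in[n]$ and $z\ge1$,*

$$
\mathbb P\Big(|R_k(t)-r_k|\ge Cz\big(1+n\Phi(t/C)\big)\Big)\le\frac{4(1+\log z)}z .
$$

The first term of $\Phi$ comes from regions that hold too many large labels for their observations, an excess that only diffusion can remove. The second comes from the time needed for mismatched labels to meet.

On a torus of fixed dimension $d$, Theorem 2 gives $\ell(ns)\asymp s^{-\min(d,4)/4}$ for $1\le s\le n^{2/d}$. Compare-and-swap ranking therefore has critical dimension four. On vertex-transitive expanders, $\ell(t)\asymp n/t$ for $n\le t\le n^2$.

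### 3.2 Optimality Analysis – Lower Bounds

A *swap-comparison algorithm* keeps $\nu$ traveling copies of the dataset. Each iteration serves one copy, chosen uniformly, and swaps its two observations on the selected edge, either always or according to an independent fair coin. The algorithm may compare these two observations. It may also compare $X_k$ with any observation stored at node $k$. It has no other access to the data, but its memory and its communication of comparison outcomes are unlimited.

GoRank and *Baseline++* belong to this class. So does GoSort, since the orientation can be generated from the swap coin and the outcome of the comparison.

**Theorem 3 (Lower Bound).** *Consider a swap-comparison algorithm on any connected graph, with uniformly random ranks. If $ng_-(t)/t\ge68\nu$, then for every $k$,*

$$
\mathbb P\Big(|R_k(t)-r_k|>\frac{ng_-(t)}{136\,\nu t}\Big)\ge\frac12 .
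$$

On a vertex-transitive graph, $ng_-(t)\ge(1-1/e)H$ for $t\ge2/c$. The expected error is then at least $H/(431\nu t)$ for $2/c\le t\le H/(108\nu)$. For fixed $\nu$, this matches Theorem 1(a) wherever both apply.

## 4 Ranking Errors as Annihilating Particles

The *annihilation process* $\eta_t\in\{-1,0,1\}^n$ has at most one signed particle per node. A particle at $x$ moves to an empty node $y$ at rate $w_{xy}$. Particles of opposite signs at $x$ and $y$ both disappear at rate $2w_{xy}$.

**Lemma 1 (Reduction).** *For $1\le m<n$, the vector $\eta^m_t(k)=\mathbb I_{\{Q_k(t)\le m\}}-\mathbb I_{\{\Lambda_k(t)\le m\}}$ is an annihilation process with zero sum, and*

$$
\sum_k|\Lambda_k(t)-Q_k(t)|=\sum_m\|\eta^m_t\|_1 .
$$

The lemma combines the 0–1 principle of sorting with the basic coupling of exclusion processes [9]. Wilson [8] used the same random sorting moves to couple card shuffles on the path. It remains to count the particles.

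**Theorem 4 (Density on Every Graph).** *For every connected graph, every initial state $\eta_0$ and every $\tau>0$,*

$$
\mathbb E\|\eta_{C\tau}\|_1\le C\Big(\|P_\tau\eta_0\|_1+n\sqrt{\bar p(\tau)}+\frac{ng(\tau)}\tau\Big).
$$

As in [10], we show that a fixed fraction of the particles dies whenever the two types are numerous and locally balanced. On a general graph there are no boxes in which to measure this balance, and degrees may be very uneven. We measure it with $P_t$ instead, and weight each collision by the inverse degrees and the inverse local density. An energy identity controls two moments of these weights, and the log-convexity of $\bar p$ lets us iterate without logarithmic loss.

## 5 Conclusion and Discussion

With lazy swaps, compare-and-swap gossip ranks at rate $1/t$ and terminates on every graph. On vertex-transitive graphs, the spectrum determines the order of its sorting error.

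**Trimmed Means.** GoSort can serve as the ranking routine of GoTrim [1]. Once the ranks are exact, GoTrim reduces to gossip averaging and converges geometrically. If only one quantile is needed, selection methods [5] avoid ranking every node.

**Open Questions.** Our upper bounds use laziness, so they do not cover *Baseline++* exactly as stated in [1]. The two-sided estimate of Theorem 2 concerns the traveling labels. For the outputs $R_k$, we have not shown that the first term of $\Phi$ is necessary. Finally, Theorem 3 does not apply to algorithms that route observations according to their values.

## Outline of the Supplementary Material

Section A collects standard tools and proves Lemma 1. Section B proves Theorem 4. Section C deduces Theorem 1 and the upper bounds of Theorem 2. Section D proves Theorem 3 and the lower bound of Theorem 2.

## A Auxiliary Results

### A.1 Properties of the Random Walk

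Each function $p_t(x,x)-1/n$ is a nonnegative combination of the $e^{-\mu_it}$, $i\ge2$. Hence $\bar p$ is nonincreasing and log-convex, $g(t)/t$ is nonincreasing, and

$$
\Big|p_t(x,y)-\frac1n\Big|\le\bar p(t)\le e^{-ct/2},\qquad \bar p(t)+\frac1n\le\frac{g(t)}t\le\frac{1+H/t}n. \tag{1}
$$

Let $T_y$ be the hitting time of $y$, and let $M_{xy}$ be the meeting time of independent walks from $x$ and $y$.

**Lemma A.1.** *Both $\mathbb P_x(T_y>t)$ and $\mathbb P(M_{xy}>t)$ are at most $2e^{-t/(6H)}$.*

*Proof.* The matrix $Z(x,y)=n\int_0^\infty(p_s(x,y)-1/n)ds$ is positive semidefinite, so $|Z(x,y)|\le H$. Also $\Delta Z(\cdot,y)=1$ away from $y$. For independent walks $x_s,y_s$, the processes $Z(x_s,y)-s$ and $Z(x_s,y_s)-2s$ are thus martingales up to $T_y$ and $M_{xy}$ respectively. Both times therefore have mean at most $2H$. Apply Markov's inequality on successive intervals of length $4H$. ∎

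### A.2 Stirring

In the *stirring process*, the contents of $x$ and $y$ are exchanged at rate $w_{xy}$. Each item then follows the walk $P_t$. The vectors $Q(t)$ and $\Lambda(t)$ are each a stirring process. Let $S_t$ be the set of positions of the items that start in $S_0$. The following are forms of Liggett's inequality [9, Chapter VIII].

**Lemma A.2.** *For every function $\psi\ge0$, set $U\subseteq[n]$ and node $k$:*

*(a) $\mathbb E\prod_{x\in S_t}\psi(x)\le\prod_{x\in S_0}P_t\psi(x)$;*

*(b) $\mathbb P(U\subseteq S_t)\le\prod_{x\in U}P_t\mathbb I_{S_0}(x)$;*

*(c) $\mathbb P(k\notin S_s\text{ for all }s\le t)\le\prod_{x\in S_0}\mathbb P_x(T_k>t)$.*

*Proof.* The generator of $S_t$ maps $\prod_{x\in S}\psi(x)$ to

$$
\sum_{x\in S}\Delta\psi(x)\prod_{S\setminus\{x\}}\psi-\sum_{\{x,y\}\subseteq S}w_{xy}(\psi(x)-\psi(y))^2\prod_{S\setminus\{x,y\}}\psi .
$$

So $\prod_{x\in S_s}P_{t-s}\psi(x)$ is a supermartingale, which proves (a). The stirring permutation has the same law as its inverse, so (b) follows from (a) started at $U$ with $\psi=\mathbb I_{S_0}$. For (c), use the supermartingale $\prod_{x\in S_s}\mathbb P_x(T_k>t-s)$, stopped when $k\in S_s$, at which time it vanishes. ∎

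We construct the annihilation process from two independent Poisson clocks of rate $w_{xy}$ on each edge, a *swap* clock and an *idle* clock. Swap rings exchange the contents of the endpoints. Rings of either kind kill a living pair of opposite signs on that edge. Dead particles continue to be stirred, so all particles together form a set $S_t$ as above. By the Markov property, coordinatewise,

$$
\mathbb E|\eta_{s+v}|\le P_v\,\mathbb E|\eta_s|. \tag{2}
$$

We write $N_t=\|\eta_t\|_1$, which is nonincreasing.

### A.3 Proof of Lemma 1

Consider any two vectors $\xi,\xi'\in\{0,1\}^n$, each updated on $(i,j)$ by giving the larger of its two entries to $i$. The two indicator vectors in Lemma 1 evolve in this way. Let $\eta=\xi-\xi'$. The update preserves $\eta(i)+\eta(j)$, and there are three cases.

- If this sum is $0$, both entries become $0$.
- If it is $\pm2$, nothing changes.
- If it is $\pm1$, one particle remains, and the two orientations place it at opposite endpoints.

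Each orientation has rate $w_{ij}$, so $\eta$ is an annihilation process. The vector $\eta^m$ has zero sum because $Q$ and $\Lambda$ are permutations. Finally, $|a-b|=\sum_m|\mathbb I_{\{a\le m\}}-\mathbb I_{\{b\le m\}}|$ for $a,b\in[n]$. ∎

**Lemma A.3.** *If $\eta_0$ has zero sum, then $\mathbb EN_{s+t}\le2e^{-t/(6H)}\,\mathbb EN_s$.*

*Proof.* By the Markov property, take $s=0$ and $\eta_0$ fixed. Join the indicator of the positive particles to that of the negative particles by $N_0/2$ steps, each relocating a single $1$. Update all these 0–1 vectors with the same oriented edges. Each consecutive difference is an annihilation process with one particle of each sign, whose lifetime has the law of some $M_{xy}$. The triangle inequality and Lemma A.1 conclude. ∎

## B Density of the Annihilation Process

### B.1 Fluctuations of the Signed Density

**Lemma B.1.** *Fix $T>0$. The process $\mathcal M_v=P_{T-v}\eta_v$ is a martingale, and for $s\le s'\le T$,*

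$$
\mathbb E\|\mathcal M_{s'}-\mathcal M_s\|^2\le\bar p\big(2(T-s')\big)\,\mathbb EN_s .
$$

*Proof.* When $\eta(x)>\eta(y)$, the state jumps by $\mathbf e_y-\mathbf e_x$ at rate $w_{xy}(\eta(x)-\eta(y))$. Its drift is thus $\Delta\eta$, and $\mathcal M$ is a martingale. The predictable quadratic variation of $\mathcal M$ grows at rate at most

$$
\sum_x|\eta_v(x)|\,\Gamma_v(x),\qquad \Gamma_v(x)=\sum_yw_{xy}\|P_{T-v}(\mathbf e_x-\mathbf e_y)\|^2 .
$$

By (2), it suffices to show that $\mathbb E\int_s^{s'}\Gamma_v(x_v)dv\le\bar p(2(T-s'))$ for a single walk $x_v$ started anywhere at time $s$. This integral is the predictable quadratic variation of the martingale $p_{T-v}(x_v,\cdot)-1/n$. The squared norm of that martingale at time $s'$ is $p_{2(T-s')}(x_{s'},x_{s'})-1/n$, which gives the bound. ∎

### B.2 Balanced Configurations Lose a Fixed Fraction

**Lemma B.2.** *Let $\beta=10^{-5}$. For every initial state and every $u>0$,*

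$$
\mathbb EN_u\le(1-\beta)N_0+\beta\Big(2\|P_{u/2}\eta_0\|_1+1280\,\frac{ng(u)}u\Big).
$$

*Proof.* Write $N=N_0$ and $g=g(u)$. Since $N_u\le N$, we may assume that

$$
\|P_{u/2}\eta_0\|_1\le N/2\qquad\text{and}\qquad N\ge1280\,ng/u .
$$

It then suffices to show that $\mathbb E[N-N_u]\ge\beta N$.

**Step 1: weights.** Set $\rho=N/(4n)$ and $\gamma=g/(u\rho)\le1/320$. Let $d_x=\sum_yw_{xy}$. We have $g\ge(1-e^{-d_xu})/d_x$ and $g\le u/1280$. This forces $d_xu\ge1$, and hence

$$
1/d_x\le2g\le u. \tag{3}
$$

Let $a_0,b_0$ be the indicators of the positive and negative particles. Put $a_s=P_sa_0$, $b_s=P_sb_0$ and $h_s=a_s+b_s\le1$. For a pair $xy$, define

$$
\varphi_s(xy)=\frac{1/d_x+1/d_y}{u\max\{h_s(x),h_s(y),\rho\}}\le4\gamma,\qquad\kappa_s(xy)=w_{xy}\varphi_s(xy).
$$

A *collision* is an idle ring at a time $s\le u$ on an edge $xy\subseteq S_s$, whether its particles are alive or dead. Its weight is $\varphi_s(xy)$. Let $W_i$ be the total weight of the collisions of particle $i$, and let $W$ be the total weight of collisions between opposite signs. After such a collision, at least one participant is dead. So $W\le\sum_{i\text{ dead at }u}W_i$, and Cauchy–Schwarz gives

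$$
(\mathbb EW)^2\le\mathbb E[N-N_u]\cdot\mathbb E\sum_iW_i^2. \tag{4}
$$

Let $\omega(x)=\sum_yw_{xy}(1/d_x+1/d_y)$. Then $\omega=2+\Delta(1/d)$, so $\int_0^uP_s\omega\,ds=2u+P_u(1/d)-1/d$. With (3) and the definition of $\kappa$, we obtain

$$
\int_0^uP_s\omega\,ds\le3u,\qquad\sum_y\kappa_s(xy)h_s(y)\le\frac{\omega(x)}u. \tag{5}
$$

**Step 2: two particles.** Start two stirred particles from a pair $e$ at time $s$. Let $K_s(e)$ be the expected integral of $\kappa$ along their positions during $[s,u]$. With $\psi_v=P_v\mathbb I_e$, we have

$$
\sum_{\{x,y\}}w_{xy}\Big(\frac1{d_x}+\frac1{d_y}\Big)\psi_v(x)\psi_v(y)=\|\psi_v\|^2+\frac12\frac d{dv}\sum_x\frac{\psi_v(x)^2}{d_x}.
$$

Over $[0,u]$, the first term on the right integrates to at most $4g$. The second integrates to at most $2g$, by (3) and $\|\psi_u\|^2\le2$. Lemma A.2(b) therefore gives

$$
0\le K_s\le6\gamma .
$$

Let $\langle\cdot,\cdot\rangle$ be the inner product over unordered pairs of distinct nodes, and set

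$$
(F\circ G)(xy)=F(x)G(y)+F(y)G(x),\qquad\mathcal E(F)=\sum_{\{x,y\}}w_{xy}(F(x)-F(y))^2 .
$$

The generator $\Delta_2$ of a stirred pair is symmetric, and direct computation gives

$$
\Delta_2(F\circ G)(xy)=(\Delta F\circ G+F\circ\Delta G)(xy)-2w_{xy}(F(x)-F(y))(G(x)-G(y)).
$$

Also $\partial_sK=-\Delta_2K-\kappa$ and $K_u=0$. Suppose that $\partial_sF=\Delta F+f$ and $\partial_sG=\Delta G$. Integrating the derivative of $\langle K_s,F_s\circ G_s\rangle$ yields

$$
\Big|\langle K_0,F_0\circ G_0\rangle+\int_0^u\langle K_s,f_s\circ G_s\rangle ds-\int_0^u\langle\kappa_s,F_s\circ G_s\rangle ds\Big|\le6\gamma\int_0^u\big(\mathcal E(F_s)+\mathcal E(G_s)\big)ds. \tag{6}
$$

Integrating the derivative of $\|F_s\|^2$ yields

$$
\int_0^u\mathcal E(F_s)ds\le\frac12\|F_0\|^2+\int_0^uF_s^\top f_s\,ds. \tag{7}
$$

**Step 3: first moment.** We have $\mathbb EW=\langle K_0,a_0\circ b_0\rangle$. By (6) and (7) with $f=0$,

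$$
\mathbb EW\ge\int_0^u\langle\kappa_s,a_s\circ b_s\rangle ds-3\gamma N .
$$

Drop the time index and let $m=\min(a,b)\le h/2$. For each ordered pair $(x,y)$,

$$
\frac{(a\circ b)(xy)}{\max\{h(x),h(y),\rho\}}\ge\frac{m(x)}2-\frac\rho4-\frac{(h(x)-h(y))^2}\rho .
$$

Indeed, the right side is nonpositive if $h(x)<\rho$, or if $h(x)\ge\rho$ and $h(y)<h(x)/2$. In the remaining case, the denominator is at most $2h(y)$ and the numerator is at least $m(x)h(y)$.

For $s\ge u/2$, we have $\sum_xm(x)=(N-\|P_s\eta_0\|_1)/2\ge N/4$. Multiplying the last display by $w_{xy}/d_x$, summing and using (3), we find

$$
u\langle\kappa_s,a_s\circ b_s\rangle\ge\frac N8-\frac N{16}-\frac{4g}\rho\mathcal E(h_s).
$$

We integrate over $[u/2,u]$ and use $\int_0^u\mathcal E(h_s)ds\le N/2$. This gives

$$
\mathbb EW\ge N/32-5\gamma N\ge N/64 .
$$

**Step 4: second moment.** Let $f_s(x)=h_s(x)\sum_y\kappa_s(xy)h_s(y)$ and $F_s=\int_0^sP_{s-v}f_v\,dv$. By (5), $f_s\le h_s\omega/u\le\omega/u$. Using (5) again and the symmetry of $P_s$, we get

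$$
\int_0^u\|f_s\|_1ds\le3N,\qquad F_s\le3,\qquad\int_0^u\langle\kappa_s,F_s\circ h_s\rangle ds\le\frac1u\int_0^uF_s^\top\omega\,ds\le9N .
$$

By (7), $\int_0^u\mathcal E(F_s)ds\le9N$. Then (6) with $G=h$ gives

$$
\int_0^u\langle K_s,f_s\circ h_s\rangle ds\le9N+57\gamma N. \tag{8}
$$

Let $x_i(s)$ be the position of particle $i$, and let $A_i=\int_0^u\sum_{j\ne i}\kappa_s(x_i(s)x_j(s))ds$. Given the stirring, the idle rings are Poisson, so $\mathbb EW_i^2\le\mathbb EA_i^2+4\gamma\,\mathbb EA_i$. Lemma A.2(b) gives $\mathbb E\sum_iA_i\le\int_0^u\|f_s\|_1ds\le3N$. By the Markov property,

$$
\mathbb E\sum_iA_i^2=2\int_0^u\sum_x\sum_{y\ne x}\sum_{z\ne x}\mathbb P(x,y,z\in S_s)\,\kappa_s(xy)K_s(xz)\,ds .
$$

The terms with $z=y$ contribute at most $2\cdot6\gamma\cdot3N$. By Lemma A.2(b), the other terms contribute at most twice the left side of (8). Altogether,

$$
\mathbb E\sum_iW_i^2\le18N+162\gamma N\le19N .
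$$

Now (4) gives $\mathbb E[N-N_u]\ge N/(19\cdot64^2)\ge\beta N$. ∎

### B.3 Proof of Theorem 4

Set

$$
\varepsilon=\frac{\|P_\tau\eta_0\|_1}n+\sqrt{\bar p(\tau)}+\frac{g(\tau)}\tau,\qquad\theta=1-\frac\beta2 .
$$

Fix a universal constant $B$ such that $1282/B+2\sqrt{8/(B\beta)}\le1/2$. We may assume that $B\varepsilon\le1$, since $N_t\le n$. Define the real number $J$ by $\theta^J=\varepsilon$. Let $s_{-1}=0$ and $s_0=\tau$. For each $k\ge0$ with $\theta^k\ge B\varepsilon$, put

$$
v_k=Bg(\tau)\theta^{-k}\le\tau,\qquad u_k=v_k+\tau/J,\qquad s_{k+1}=s_k+u_k .
$$

There are at most $J$ such indices, and the $v_k$ form a geometric sequence. The last time constructed is therefore at most $(2+2/\beta)\tau$. It suffices to prove by induction that $\mathbb EN_{s_k}\le n\theta^k$, since this bound is below $Bn\varepsilon$ at the last time. It is clear for $k=-1$ and $k=0$.

Assume the bound up to an index $k$ with $\theta^k\ge B\varepsilon$. By (1) and monotonicity,

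$$
\max\Big\{\bar p(v_k),\frac{g(u_k)}{u_k}\Big\}\le\frac{g(v_k)}{v_k}\le\frac{\theta^k}B .
$$

Let $T=s_k+u_k/2$. For $0\le j\le k$, set $\lambda=2(k-j)/J$, so that $2(T-s_j)\ge v_k+\lambda\tau$. If $\lambda\ge1$, then $\bar p(2(T-s_j))\le\bar p(\tau)\le\varepsilon^2$. Otherwise, monotonicity, log-convexity and $\varepsilon\le\theta^k/B$ give

$$
\bar p(2(T-s_j))\le\bar p(v_k)^{1-\lambda}\,\bar p(\tau)^\lambda\le\frac{\theta^k}B\varepsilon^\lambda=\frac{\theta^k}B\theta^{2(k-j)} .
$$

We apply Lemma B.1 on each interval $[s_{j-1},s_j]$ and add the orthogonal increments:

$$
\frac1n\mathbb E\|P_{u_k/2}\eta_{s_k}-P_T\eta_0\|^2\le\sum_{j=0}^k\theta^{j-1}\Big(\frac{\theta^k}B\theta^{2(k-j)}+\varepsilon^2\Big)\le\frac{2\theta^{2k}}{B\theta(1-\theta)}\le\frac{8\theta^{2k}}{B\beta}.
$$

Since $\|P_T\eta_0\|_1\le n\varepsilon$, Cauchy–Schwarz gives

$$
\mathbb E\|P_{u_k/2}\eta_{s_k}\|_1\le n\theta^k\Big(\frac1B+\sqrt{\frac8{B\beta}}\Big).
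$$

Lemma B.2, applied at time $s_k$, and the choice of $B$ now yield

$$
\mathbb EN_{s_{k+1}}\le(1-\beta)n\theta^k+\beta n\theta^k/2=n\theta^{k+1}.\qquad∎
$$

## C Convergence Analysis of GoSort

Write $N^m_t=\|\eta^m_t\|_1$. We first pass from the labels to the outputs.

### C.1 From Labels to Outputs

**Lemma C.1.** *Fix a node $k$ whose rank $r$ is deterministic, a time $t$ and a number $\varepsilon\ge2g(t)/t$. Suppose that for all $s\in[t/2,t]$:*

*(i) $\mathbb E|\eta^m_s(x)|\le\varepsilon$ for all $m$ and $x$;*

*(ii) for every interval $I\subseteq[n]$ with $r\in I$ and $|I|\ge2$, and every $f:[n]\to[0,1]$,*

$$
\mathbb E\prod_{x:\,r_x\in I}(1-P_sf(x))\le\exp\Big(-\frac{|I|\,\|f\|_1}{2n}\Big).
$$

*Then $\mathbb P(|R_k(t)-r|\ge zn\varepsilon)\le4(1+\log z)/z$ for all $z\ge1$.*

*Proof.* We bound the upper deviation. The lower one follows by reversing all orders. Let $j=\lceil zn\varepsilon\rceil$, which is at least $2$ by (1). Let $m=r+j-1$ and $I=\{r,\dots,m\}$. We must bound $\mathbb P(R_k(t)>m)$, so we may assume that $m<n$. In that case $\varepsilon\le1/z$.

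Let $f_u(x)=\mathbb P_x(T_k\le u)$. The function $u\mapsto\|f_u\|_1$ is continuous and equals $1$ at $0$. The strong Markov property gives

$$
u=\sum_x\int_0^up_s(x,k)ds\le\|f_u\|_1\,g(u),
$$

so $\|f_{t/2}\|_1\ge1/\varepsilon$. We can therefore choose $u\le t/2$ with $\|f_u\|_1=\max\{1,\,2\log z/(z\varepsilon)\}$.

Suppose that, during $[t-u,t]$, we have $Q_k\in I$ at some time and $\eta^m(k)=0$ at all times. When $Q_k\in I$, we have $Y_k\ge X_k$, hence $R_k\le\Lambda_k\le m$. Afterwards, $R_k$ can only increase to a label held while $Q_k\le r$, and such a label is at most $m$. So $R_k(t)\le m$.

By Lemma A.2(c), Lemma A.2(a) and (ii), the first condition fails with probability at most $\exp(-z\varepsilon\|f_u\|_1/2)\le1/z$. The second fails only if a particle alive at time $t-u$ visits $k$ by time $t$. By (i), this has probability at most $\varepsilon\|f_u\|_1\le(1+2\log z)/z$. The sum of the two bounds is $2(1+\log z)/z$. ∎

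### C.2 Proof of Theorem 1

Since $\eta_0^m$ has zero sum, $\|P_\tau\eta^m_0\|_1\le ne^{-c\tau/2}$. For $\tau\ge4\log(n)/c$, Theorem 4 and (1) give $\mathbb EN^m_{C\tau}\le C(3+H/\tau)$. We apply this up to time $t/2$ and use Lemma A.3 afterwards. For $t\ge C\log(n)/c$, we obtain

$$
\mathbb EN^m_t\le C(1+H/t)\,e^{-t/(12H)}. \tag{9}
$$

Below, $t\ge C\log(n)/c$ with a sufficiently large constant.

**Exactness.** Let $r=r_k$ and set $\eta^0=\eta^n=0$. Suppose that $\eta^{r-1}$ and $\eta^r$ vanish by time $t/2$, and that the traveling copy of $X_k$ visits $k$ during $[t/2,t]$. That copy carries the label $r$, so $R_k$ becomes $r$. From then on, smaller observations carry smaller labels and larger observations carry larger labels, so $R_k$ stays equal to $r$. By (9) and Lemma A.1,

$$
\mathbb P(R_k(s)\ne r_k\text{ for some }s\ge t)\le Ce^{-t/(24H)}. \tag{10}
$$

The factor $1+H/t$ has been absorbed in $C$, because the bound is trivial for $t\le H$. The three copies are independent runs of GoSort at one third of the speed. Since $H\ge2/c$, a union bound over nodes and copies proves (b).

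**Mean error.** By (1), $1/(2n)\le p_s(x,y)\le2/n$ for $s\ge t/4$. The lower bound implies hypothesis (ii) of Lemma C.1. The upper bound, together with (2) and (9) at time $t/4$, implies (i) with $n\varepsilon=C(1+H/t)$. This choice satisfies $\varepsilon\ge2g(t)/t$ by (1).

Let $\pi_j(t)=\mathbb P(|R_k(t)-r_k|\ge j)$. Lemma C.1 gives $\sum_{j\ge1}\pi_j(t)^{3/2}\le C(1+H/t)$. If the median is off by at least $j$, then so are two of the three copies. By (10),

$$
\mathbb E|\hat R_k(3t)-r_k|\le3\sum_{j\ge1}\pi_j(t)^2\le3\pi_1(t)^{1/2}\sum_{j\ge1}\pi_j(t)^{3/2}\le C\,\frac Ht\Big(1+\frac tH\Big)e^{-t/(48H)} .
$$

This proves (a). ∎

### C.3 Proof of the Upper Bounds in Theorem 2

Let $\Psi(t)=\sum_{i\ge2}1/(1+\mu_it)$. By transitivity, $\bar p(t)=\frac1n\sum_{i\ge2}e^{-\mu_it}$, so that $\Phi(t)=\sqrt{\bar p(t)}+e^{-t/H}\Psi(t)/n$. From $\frac1{1+x}\le\frac{1-e^{-x}}x\le\frac2{1+x}$ and $\mu_iH\ge1$, we get

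$$
\Psi(t)\le\frac{ng(t)}t\le1+2\Psi(t),\qquad\frac H{H+t}\le\Psi(t)\le\frac Ht. \tag{11}
$$

**Labels.** If $\xi$ is the indicator of a uniform $m$-subset, then $P_\tau\xi(x)$ has variance

$$
\frac{m(n-m)}{n(n-1)}\,\bar p(2\tau)\le\bar p(\tau)/2 .
$$

The vector $\eta_0^m$ is the difference of two independent such indicators, so $\mathbb E\|P_\tau\eta^m_0\|_1\le n\sqrt{\bar p(\tau)}$. We apply Theorem 4, and then Lemma A.3 for a further time $12\tau$. Since $1\le e^{\tau/H}\Psi(\tau)$ by (11), we obtain

$$
\mathbb EN^m_{C\tau}\le C\big(n\sqrt{\bar p(\tau)}+1+\Psi(\tau)\big)e^{-2\tau/H}\le Cn\Phi(\tau). \tag{12}
$$

Lemma 1 now gives $\ell(t)\le C\Phi(t/C)$.

**Outputs.** We verify the hypotheses of Lemma C.1 conditionally on $r_k=r$. Without conditioning, transitivity gives $\mathbb E|\eta^m_s(x)|=\mathbb EN^m_s/n$.

A conditioned dataset is obtained from an unconditioned one by exchanging the observations of $k$ and of the node of rank $r$, which is uniform. Run both with the same edges and labels. By Section A.3, their indicators $\mathbb I_{\{Q\le m\}}$ differ by an annihilation process started on at most these two nodes. Hence (2) and (1) give

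$$
\mathbb E\big[|\eta^m_s(x)|\;\big|\;r_k=r\big]\le\frac{\mathbb EN^m_s}n+p_s(k,x)+\frac1n\le\frac{\mathbb EN^m_s}n+\frac{2g(s)}s .
$$

Treating $t\le H$ and $t>H$ separately, (11) shows that $ng(t)/t\le3+6n\Phi(t)$. With (12), this proves (i) and $\varepsilon\ge2g(t)/t$ for $n\varepsilon=C(1+n\Phi(t/C))$.

For (ii), the nodes with ranks in $I$ are $k$ and a uniform $(|I|-1)$-subset of the others. With $y=P_sf(k)$, Maclaurin's inequality bounds the expectation in (ii) by

$$
(1-y)\Big(1-\frac{\|f\|_1-y}{n-1}\Big)^{|I|-1}\le\exp\Big(-\frac{(|I|-1)\|f\|_1}{n-1}\Big)\le\exp\Big(-\frac{|I|\,\|f\|_1}{2n}\Big).
$$

Apply Lemma C.1 and average over $r$. ∎

## D Lower Bounds

### D.1 Proof of Theorem 3

Let $D_k$ be the number of other observations that the algorithm is allowed to compare with $X_k$ by time $t$. It does not depend on the data. Fix the edges, all coins and the relative order of the other observations. Then $r_k$ is uniform on $[n]$. As $r_k$ varies, the list of comparison outcomes takes at most $D_k+1$ values, and so does the estimate. For every $a\ge0$, it follows that

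$$
\mathbb P(|R_k(t)-r_k|\le a)\le(2a+1)\frac{1+\mathbb ED_k}n. \tag{13}
$$

We now bound $\mathbb ED_k$. A walk that hits $l$ by time $T$ spends, in expectation, at least $g_-(T)$ time there during $[0,2T]$. Two independent walks that meet by time $T$ spend, in expectation, at least $g_-(T)/2$ time together during $[0,2T]$. Since $\sum_lp_s(k,l)=1$, we obtain

$$
\sum_l\mathbb P_k(T_l\le T)\le\frac{2T}{g_-(T)},\qquad\sum_l\mathbb P_l(T_k\le T)\le\frac{2T}{g_-(T)},\qquad\sum_l\mathbb P(M_{kl}\le T)\le\frac{4T}{g_-(T)} .
$$

Consider first $\nu=1$. With fair coins, two traveling observations move as independent walks until the edge between them is selected, and this time has the law of $M_{kl}$. If swaps always occur, the walks run twice as fast. The edge between two neighbors is then selected at rate $2w_{xy}$, whereas independent walks at that speed would meet at rate $4w_{xy}$. The time of the first comparison thus stochastically dominates $M_{kl}/2$.

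In both cases, taking $T=2t$ gives $\mathbb ED_k\le16t/g_-(t)$. For general $\nu$, each copy runs more slowly and obeys the same bound. Since $g_-(t)\le t$, we get $1+\mathbb ED_k\le17\nu t/g_-(t)$. With $a=ng_-(t)/(136\nu t)$, the right side of (13) is at most $1/4+1/4$. ∎

### D.2 Proof of the Lower Bound in Theorem 2

**The diffusion term.** Given the initial state, $Q(t)-\Lambda(t)$ has mean $P_t(Q(0)-\Lambda(0))$. Fix $k$ and let $\alpha_y=p_t(k,y)$. By Jensen's inequality,

$$
\mathbb E|Q_k(t)-\Lambda_k(t)|\ge\mathbb E\Big|\sum_y\alpha_y\big(r_y-\Lambda_y(0)\big)\Big|. \tag{14}
$$

The average of $(\alpha_y-\alpha_{y'})^2$ over distinct pairs is $2\bar p(2t)/(n-1)$. So there are $\lfloor n/2\rfloor$ disjoint pairs $(y_j,y'_j)$ with $\sum_j(\alpha_{y_j}-\alpha_{y'_j})^2\ge\bar p(2t)$.

Condition on the identifiers and on the unordered set of ranks in each pair. The sum in (14) becomes a constant plus $\sum_j\sigma_jz_j$, where the $\sigma_j$ are independent fair signs and

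$$
z_j=|\alpha_{y_j}-\alpha_{y'_j}|\,|r_{y_j}-r_{y'_j}|/2 .
$$

By symmetry and Khintchine's inequality, its mean absolute value is at least $\|z\|/\sqrt3$. Moreover $\mathbb E\|z\|\ge\|\mathbb Ez\|$ and $\mathbb E|r_y-r_{y'}|=(n+1)/3$. Summing over $k$, we obtain

$$
\ell(t)\ge\sqrt{\bar p(2t)}/11. \tag{15}
$$

**The meeting term.** The label that travels with $X_k$ is an estimate of $r_k$ computed by a swap-comparison algorithm with $\nu=1$. If $ng(t)/t\ge68$, Theorem 3 and (11) give $\ell(t)\ge\Psi(t)/(272n)$.

Otherwise $\Psi(t)\le68$. This label depends only on comparisons between traveling observations, so (13) holds with $1+\mathbb ED_k=\sum_l\mathbb P(M_{kl}\le t)$. Taking $a=0$ and summing over $k$ gives

$$
\ell(t)\ge\mathbb P(M>t)/n,
$$

where $M$ is the meeting time from independent uniform starting points.

These two walks are together with probability $1/n$ at each time. By transitivity and the strong Markov property at $M$, for $\zeta>0$,

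$$
\frac1{n\zeta}=\mathbb E\big[e^{-\zeta M}\big]\cdot\frac1n\sum_{i\ge1}\frac1{\zeta+2\mu_i}.
$$

Take $\zeta=1/H\le\mu_2$. The sum is at least $H+H/3$, so $\mathbb Ee^{-M/H}\le3/4$. Therefore

$$
\mathbb P(M>H/8)\ge1-\tfrac34e^{1/8}>e^{-2}.
$$

The pair of walks, killed upon meeting, has a symmetric generator. Hence $\mathbb P(M>t)$ is a nonnegative combination of exponentials, and is log-convex. For $t\ge H/8$, this gives $\mathbb P(M>t)\ge\mathbb P(M>H/8)^{8t/H}$. By monotonicity, $\mathbb P(M>t)\ge e^{-2-16t/H}$ for all $t$.

In both cases, $\ell(t)\ge e^{-16t/H}\Psi(t)/(Cn)$. Together with (15), this proves $\ell(t)\ge\Phi(16t)/C$. ∎
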